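# Clients Contract: A Short Proof of the Utility-Privacy Trade-off for FedCEO

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy protects the users of a federated system at some cost in accuracy. FedCEO addresses this cost by applying a tensor nuclear norm proximal step to the stacked client models. Li et al. (2025) give a utility bound of order $(\sqrt r+\sqrt d)/K$ for it, and deduce a utility-privacy trade-off of order $\sqrt d/N$. We give a short, elementary proof. Their hypotheses force all clients to share a minimizer, so **every local update contracts toward the same point**, while **the server barely moves the average**. The utility bound then follows from one scalar recursion, with no descent lemma, no analysis of client sampling and no tensor SVD. We recover the original constants, gain a factor of order $K$ in the rank term, and weaken the Lipschitz hypothesis.

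## 1 Introduction

In differentially private federated learning, a server combines noisy model updates from many clients (McMahan et al., 2018). More noise lowers the privacy budget $\epsilon_p$ and raises the utility loss $\epsilon_u$, so algorithms are often compared through the product $\epsilon_u\epsilon_p$. For FedCEO, Li et al. (2025) bound this product by $O(\sqrt d/N)$, where $d$ is the input dimension and $N$ is the number of clients. Their main technical result is the utility bound, Theorem 4.3 of that paper. The privacy bound is imported from standard accounting.

The original proof tracks the objective value through more than thirty numbered displays. It proves a descent inequality for a full-participation iterate, bounds two moments of the sampling error, and converts gradient norms into optimality gaps. It also solves the server's problem by tensor singular value thresholding.

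We track the distance to the minimizer instead. This distance shrinks for each client separately, so it does not matter which clients are sampled. Moreover, only the average of the server's output enters the next round, and we can locate that average without solving the server's problem.

**Contributions.**

1. We prove the utility theorem from first principles. The whole argument is in Appendices A.1–A.4.
2. We replace global Lipschitz continuity by a weaker condition on the iterates. No function on the whole space is both Lipschitz and strongly convex, so the original hypotheses cannot all hold. Ours can.
3. We justify the factor $1/K$. The original proof obtains it from $\sum_{k=1}^K\|A_k\|\le\sqrt2\,(\sum_k\|A_k\|^2)^{1/2}$, where the correct constant is $\sqrt K$. We average before taking norms and avoid this step.
4. We derive the trade-off after finitely many rounds, with clipping taken into account.

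### 1.1 Related Work

The only earlier proof we know is that of Li et al. (2025), which adapts the FedProx analysis of T. Li et al. (2020). Their dissimilarity hypothesis is a form of the strong growth condition (Schmidt & Le Roux, 2013), and Yuan & Li (2022) point out that it forces clients to share stationary points. Linear convergence of local methods with a shared minimizer is well known (Zhang & Li, 2019; Qin et al., 2022). So is the conflict between bounded gradients and strong convexity (Nguyen et al., 2018).

Separating the tensor nuclear norm by frequency is standard (Lu et al., 2020). Proposition 3.2 of Li et al. (2025) uses it to relate FedCEO to FedAvg when the threshold removes every nonzero frequency. Our Proposition 3.1 observes that, for the average, no condition on the threshold is needed. Our privacy argument uses the sampling coupling of Ganesh (2024, Theorem 3.3). Our contribution is to combine these ideas and to show that the complicated constant $m$ in the original theorem is controlled by a plain contraction ratio.

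## 2 Preliminaries

### 2.1 Federated Learning

Models are matrices in $\mathbb R^{d\times h}$. We write $\|\cdot\|$ for the Frobenius norm and put $n=\min(d,h)$. Client $k$ has risk $f_k$, and $w^*$ minimizes $f=\frac1N\sum_{k=1}^Nf_k$. Given the global model $w_t$, a selected client computes
$$v_k=w_t-\eta\nabla f_k(w_t).$$
We use four assumptions.

* **(A1) Curvature.** Each $f_k$ is $L_2$-smooth and $\mu$-strongly convex. In particular,
$$\mu\|v-w\|\le\|\nabla f_k(v)-\nabla f_k(w)\|\le L_2\|v-w\|.\tag{1}$$
* **(A2) Dissimilarity.** $\frac1N\sum_k\|\nabla f_k(w)\|^2\le B^2\|\nabla f(w)\|^2$ for all $w$.
* **(A3) Inexactness.** $\|\nabla f_k(v_k)\|\le\gamma\|\nabla f_k(w_t)\|$ for every selected client in every round.
* **(A4) Gradient size.** $\mathbb E\|\nabla f(w_t)\|^2\le L_1^2$ for all $t$.

The first three are those of Li et al. (2025). Their assumption that each $f_k$ is $L_1$-Lipschitz implies (A4). Their rate is expressed through
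$$m=\eta-\frac{L_2B^2(1+\gamma)^2}{2\mu^2}-\frac{\sqrt2\left(\mu B(1+\gamma)+2L_2B^2(1+\gamma)^2\right)}{\sqrt K\mu^2}-\frac{2L_2B^2(1+\gamma)^2}{K\mu^2},\tag{2}$$
where $K$ is the number of clients per round.

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is user-level $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for every event $E$, whenever $D$ and $D'$ differ by adding or removing one client. We import one result, and use it only for privacy.

**Lemma 2.1 (Moments Accountant; Abadi et al., 2016, Theorem 1).** *There are absolute constants $c_0,c_1$ with the following property. Consider $T$ adaptively chosen sum queries, to each of which a record contributes a vector of norm at most $\Delta$. Answer each on a fresh Poisson sample of rate $p$, adding noise $\mathcal N(0,z^2\Delta^2I)$. For $\epsilon<c_1p^2T$ and $\epsilon\le\log(1/\delta)$, the answers are $(\epsilon,\delta)$-DP provided that $z\ge c_0p\sqrt{T\log(1/\delta)}/\epsilon$.*

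The range $\epsilon\le\log(1/\delta)$ is usually left unstated. Some such restriction is needed, because the mean privacy loss of a Gaussian mechanism is quadratic in $1/z$.

### 2.3 Low-rankness

The nuclear norm of a $d\times h$ matrix is the sum of its singular values, so $\|A\|_*\le\sqrt n\|A\|$ by Cauchy–Schwarz. For a tensor $\mathcal W=(W_1,\dots,W_K)$, the Fourier slices and the tensor nuclear norm are
$$\widetilde W_j=\sum_{k=1}^Ke^{-2\pi\mathrm i\,j(k-1)/K}\,W_k,\qquad\|\mathcal W\|_*=\frac1K\sum_{j=0}^{K-1}\|\widetilde W_j\|_*.$$
The rank of $\mathcal W$ is the largest rank of a Fourier slice.

## 3 Main Algorithm

### 3.1 FedCEO

We study the iteration that Li et al. (2025, Appendix B.3) define for their theorem. Fix $\eta,C,\sigma,\tau_0>0$ and set $\tau=K/(2\tau_0)$. The initialization is independent of the data and satisfies $0<\mathbb E\|w_0-w^*\|^2<\infty$. Each round has three steps.

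1. A uniformly random set of $K$ clients, relabeled $1,\dots,K$, receives $w_t$.
2. Client $k$ forms a local model $u_k$ and uploads $y_k=u_k+\eta\xi_k$, with fresh independent noise $\xi_k\sim\mathcal N(0,\sigma^2C^2I/K)$.
3. With $\mathcal Y=(y_1,\dots,y_K)$, the server computes
$$\hat{\mathcal W}=\arg\min_{\mathcal W}\left\{\tau\|\mathcal W-\mathcal Y\|^2+\|\mathcal W\|_*\right\},\qquad w_{t+1}=\frac1K\sum_{k=1}^K\hat W_k.\tag{3}$$

The original utility analysis uses the **plain rule** $u_k=v_k$. The original pseudocode and privacy analysis use the **clipped rule**
$$u_k=w_t+\eta g_k,\qquad g_k=\frac{v_k-w_t}{\max\{1,\|v_k-w_t\|/C\}}.$$
We treat both. Our proofs also allow the server to use ordinary averaging in any prescribed set of rounds.

### 3.2 Analysis

A bar denotes an average over the selected clients. Define the distance, the noise level and the server displacement by
$$D_t=\left(\mathbb E\|w_t-w^*\|^2\right)^{1/2},\qquad s=\frac{\eta\sqrt{dh}\,C\sigma}{K},\qquad b=\frac{2\sqrt n\,\tau_0}{K^2}.$$

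**Proposition 3.1 (Server Step).** *The model $w_{t+1}$ depends on the uploads only through $\bar y$, and $\|w_{t+1}-\bar y\|\le b$.*

*Proof.* See Appendix A.1. ∎

**Proposition 3.2 (Client Step).** *Assume (A1)–(A3) and $m>0$, and put $\rho=\gamma L_2/\mu$. Then*
$$\|v_k-w^*\|\le\rho\|w_t-w^*\|,\qquad 1-\rho^2\ge2\mu m,\qquad K\ge3.$$

*Proof.* See Appendix A.2. ∎

A round is therefore a contraction, followed by centered noise and a bounded displacement.

**Proposition 3.3 (Noisy Contraction).** *Let $0\le q<1$. If $\|u_k-w^*\|\le q\|w_t-w^*\|$ for every selected client in every round, then*
$$D_t\le q^tD_0+\frac{s}{\sqrt{1-q^2}}+\frac{b}{1-q}.$$

*Proof.* See Appendix A.3. ∎

The contraction in Proposition 3.2 holds for any local solver satisfying (A3), including one that runs several epochs. The formula for $v_k$ serves only to translate the condition on $m$.

## 4 Utility-Privacy Trade-off Analysis

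### 4.1 Utility Analysis

**Definition 4.1 (Model Utility).** Put $\epsilon_u(t)=\mathbb Ef(w_t)-f(w^*)$. The utility loss at convergence is $\epsilon_u=\limsup_{t\to\infty}\epsilon_u(t)$.

**Theorem 4.2 (Utility of FedCEO).** *Assume (A1)–(A4) and $m>0$, and let $r$ bound the rank of the processed tensors $\hat{\mathcal W}$ almost surely. Under the plain rule, $K\ge3$ and*
$$\epsilon_u\le\frac{L_1}{K}\left(\frac4K\sqrt r\,\tau_0+\eta\sqrt d\sqrt h\,C\sigma\right)\frac1{2\mu m}.\tag{4}$$
*In particular, for $\eta\le\sqrt2$,*
$$\epsilon_u\le\frac{\sqrt2L_1}{K}\left(\sqrt r\,\tau_0+\sqrt d\sqrt h\,C\sigma\right)\frac1{2\mu m}.\tag{5}$$

*Proof.* See Appendix A.4. ∎

Inequality (5) is the bound in Theorem 4.3 of Li et al. (2025). Because the hypotheses printed there are contradictory, that statement holds vacuously under any reading. We make no use of this. Instead, we make three of its conventions explicit.

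* **Learning rate.** The original proof takes the noise tensor to have size $\sqrt{dh}\,C\sigma$. Its root-mean-square size is $\eta\sqrt{dh}\,C\sigma$, so $\eta\le1$ is implicit there. Bound (4) covers every $\eta$.
* **Rank.** The right side is deterministic, so $r$ is a bound that holds across runs. The theorem is equally valid with the rank measured before processing, as in the original proof.
* **Starting point.** Clients start from the average (3), as in the original proof. The original pseudocode instead restarts each client from its own slice $\hat W_k$ after a proximal step.

Appendix B shows that, under (A1)–(A4), inequality (5) can fail if any one of these conventions is dropped.

### 4.2 Privacy Analysis

Here $N>K$ is the size of the larger of the two neighboring populations, and $c_2=2c_0$.

**Theorem 4.3 (Privacy of FedCEO).** *Under the clipped rule, the global models $(w_1,\dots,w_T)$ are user-level $(\epsilon_p,\delta)$-DP with*
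$$\epsilon_p=\frac{c_2K\sqrt{T\log(1/\delta)}}{N\sigma},$$
*provided that $\epsilon_p<c_1(K/N)^2T$ and $\epsilon_p\le\log(1/\delta)$.*

*Proof.* See Appendix A.5. ∎

This guarantee concerns the released models. It does not cover an observer of individual uploads, each of which has noise multiplier only $\sigma/\sqrt K$.

### 4.3 The Resulting Trade-off

Clipping only shortens a step, and a shortened contraction is still a contraction. We can therefore bound utility and privacy for the same algorithm.

**Corollary 4.4.** *Assume (A1)–(A3), $m>0$, $\eta\le1$ and the conditions of Theorem 4.3. Suppose that $\|\nabla f_k(w_t)\|\le L_1$ for all $k$ and $t$. Put $a=\mu m\min\{\eta,C/L_1\}$. Under the clipped rule,*
$$\epsilon_u\cdot\epsilon_p\le\frac{\hat c\sqrt d}{N},\qquad\hat c=\frac{2c_2L_1}{a}\left(\eta\sqrt h\,C+\frac{\tau_0}{K\sigma}\right)\sqrt{T\log(1/\delta)}.$$
*The same bound holds for $\epsilon_u(T)\cdot\epsilon_p$ once $T\ge a^{-1}\log(D_0/s)$. Both conclusions persist if the server projects each global model onto a fixed ball containing $w_0$ and $w^*$.*

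*Proof.* See Appendix A.6. ∎

This is the trade-off in Corollary 4.6 of Li et al. (2025), with an explicit constant. The gradient hypothesis follows from their Lipschitz assumption. With the optional projection, it holds automatically for some finite $L_1$.

**Summary.** The rate $\sqrt d/N$ comes from averaging independent noise under a contraction. The low-rank step enters only through the error $b$, so the same bounds hold for private FedAvg with $b=0$.

## 5 Conclusion

The utility theorem for FedCEO rests on two facts: each client moves toward a common minimizer, and the proximal step hardly changes the average. Neither fact reflects a benefit of low rank. Explaining the empirical advantage reported for FedCEO will require further structure, such as a low-rank optimum.

## A Proofs of the Main Results

### A.1 Proof of Proposition 3.1 (Server Step)

Write $W_k=w+Z_k$ with $\sum_kZ_k=0$. Then $\widetilde W_0=Kw$, and no other Fourier slice involves $w$. The objective in (3) therefore equals
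$$\tau K\|w-\bar y\|^2+\|w\|_*+(\text{terms not involving }w).$$
So $w_{t+1}$ is the unique minimizer of the first two terms, and depends only on $\bar y$. Comparing it with the candidate $w=\bar y$ gives
$$\tau K\|w_{t+1}-\bar y\|^2\le\|\bar y\|_*-\|w_{t+1}\|_*\le\sqrt n\,\|w_{t+1}-\bar y\|.$$
Hence $\|w_{t+1}-\bar y\|\le\sqrt n/(\tau K)=b$. ∎

### A.2 Proof of Proposition 3.2 (Client Step)

Taking $w=w^*$ in (A2) shows that $\nabla f_k(w^*)=0$ for every $k$. By (1) and (A3),
$$\mu\|v_k-w^*\|\le\|\nabla f_k(v_k)\|\le\gamma\|\nabla f_k(w_t)\|\le\gamma L_2\|w_t-w^*\|.$$
This is the contraction. It remains to compare constants. Again by (1) and (A3),
$$\mu\eta\|\nabla f_k(w_t)\|=\mu\|v_k-w_t\|\le(1+\gamma)\|\nabla f_k(w_t)\|.$$
Applying this at $w_0\ne w^*$ gives $\mu\eta\le1+\gamma$. Also $B\ge1$ by Jensen's inequality, and $L_2\ge\mu$. Keeping only the first two terms of (2), we get
$$0<2\mu m\le2(1+\gamma)-\frac{L_2}{\mu}(1+\gamma)^2=(1+\gamma)\Big(2-\frac{L_2}\mu-\rho\Big)\le(1+\gamma)(1-\rho).$$
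Thus $\rho<1$, and $\gamma\le\rho$ gives $2\mu m\le1-\rho^2$. Keeping the first and third terms instead gives $0<\mu m\le(1+\gamma)(1-\sqrt{2/K})$, so $K\ge3$. ∎

### A.3 Proof of Proposition 3.3 (Noisy Contraction)

We have $\bar y=\bar u+\eta\bar\xi$ and $\|\bar u-w^*\|\le q\|w_t-w^*\|$. The matrix $\eta\bar\xi$ is independent of $\bar u$ and has $dh$ centered entries of variance $\eta^2\sigma^2C^2/K^2$. Hence $\mathbb E\|\bar y-w^*\|^2\le q^2D_t^2+s^2$. Proposition 3.1 and the triangle inequality in $L^2$ give
$$D_{t+1}\le\sqrt{q^2D_t^2+s^2}+b.\tag{6}$$
Let $R=s/\sqrt{1-q^2}$, so that the plane vector $(qR,s)$ has length $R$. If $D_t\le R+e$ with $e\ge0$, then (6) and the triangle inequality in the plane give $D_{t+1}\le R+qe+b$. Induction, starting from $e=D_0$, yields
$$D_t\le R+q^tD_0+b(1+q+\dots+q^{t-1}).\qquad∎$$

### A.4 Proof of Theorem 4.2 (Utility of FedCEO)

Convexity, Cauchy–Schwarz and (A4) give
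$$\epsilon_u(t)\le\mathbb E\langle\nabla f(w_t),w_t-w^*\rangle\le L_1D_t.\tag{7}$$
Apply Proposition 3.3 with $q=\rho$. By Proposition 3.2, $\sqrt{1-\rho^2}\ge1-\rho^2\ge2\mu m$ and $1-\rho\ge(1-\rho^2)/2\ge\mu m$. Therefore
$$\epsilon_u\le\frac{L_1(s+2b)}{2\mu m},$$
which is (4) with $n$ in place of $r$.

Finally, $n\le r$. Indeed, the noise is Gaussian, so with positive probability all $n$ singular values of $\bar y$ exceed $b$. On that event both $K\bar y$ and $Kw_{t+1}$ have rank $n$, and these are Fourier slices of $\mathcal Y$ and $\hat{\mathcal W}$ respectively. This proves (4). Inequality (5) follows because $4/K\le4/3<\sqrt2$. ∎

### A.5 Proof of Theorem 4.3 (Privacy of FedCEO)

By Proposition 3.1, $w_{t+1}$ is a function of $w_t$ and the noisy sum $\sum_kg_k+\zeta$, where $\|g_k\|\le C$ and $\zeta=\sum_k\xi_k\sim\mathcal N(0,\sigma^2C^2I)$. It suffices to show that these sums are private.

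Let client $i$ belong only to the larger population. For each round, draw a uniform $K$-set $S_t$ of the other clients and a uniform member $j_t\in S_t$. The smaller population uses $S_t$. The larger one replaces $j_t$ by $i$ with probability $p=K/N$, independently across rounds. Both samples are then uniform.

Condition on $w_0$ and on all the pairs $(S_t,j_t)$. In each round subtract $\sum_{k\in S_t}g_k$, which is the same function of the history for both populations. For the smaller population, what remains is $\zeta$. For the larger, it is $\zeta+\beta_t(g_i-g_{j_t})$ with $\beta_t\sim\mathrm{Bernoulli}(p)$.

This is the mechanism of Lemma 2.1, run on no record or on one record, with $\Delta=2C$ and $z=\sigma/2$. The lemma gives the privacy inequality in both directions, and averaging over the conditioning preserves it. ∎

### A.6 Proof of Corollary 4.4

Since $\|v_k-w_t\|\le\eta L_1$, the clipped rule has the form $u_k=(1-\alpha_k)w_t+\alpha_kv_k$ with $\min\{\eta,C/L_1\}\le\alpha_k\le1$. By Proposition 3.2,
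$$\|u_k-w^*\|\le\big(1-\alpha_k(1-\rho)\big)\|w_t-w^*\|\le(1-a)\|w_t-w^*\|.$$
Proposition 3.3 with $q=1-a$ gives $D_t\le e^{-at}D_0+(s+b)/a$. For every $t\ge a^{-1}\log(D_0/s)$, inequality (7) and $n\le d$ now give
$$\epsilon_u(t)\le\frac{L_1(2s+b)}{a}\le\frac{2L_1\sqrt d}{aK}\left(\eta\sqrt h\,C\sigma+\frac{\tau_0}{K}\right).$$
Multiplying by $\epsilon_p$ proves both bounds. Projection onto the ball is post-processing and cannot increase the distance to $w^*$, so it preserves both privacy and (6). ∎

## B More on the Statement

All examples have $d=h=1$ and identical clients, so $B=1$. We write $G$ for a standard normal variable and $x_+=\max\{x,0\}$.

**The hypotheses can be met.** Take $f_k(w)=\frac\mu2(w-w^*)^2$, $\eta=1/\mu$ and $K=400$. Then $v_k=w^*$, $\gamma=0$ and $\mu m=\frac12-3\sqrt{2/K}-2/K>\frac14$. For $t\ge1$, the model $w_t$ is distributed as $w^*+sG$ soft-thresholded at $\tau_0/K^2$. Give $w_0$ the same law. Then (A1)–(A4) hold with a finite $L_1$.

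**Learning rate.** In this example, take $w^*=0$ and $C\sigma=K\mu$, so that $s=1$ and $L_1=\mu$ is admissible. As $\tau_0\to0$, the loss $\epsilon_u$ tends to $\mu/2$, while the right side of (5) has limit at most $2\sqrt2\mu^2$. So (5) fails for $\eta\ge6$, and the factor $\eta$ cannot be deleted from (4).

**Rank.** Take instead $\mu=w^*=1$ and $\tau_0=2K^2$, and let $\sigma\to0$. By Parseval's identity, (3) soft-thresholds each Fourier coefficient at $2K$. Thus $\hat{\mathcal W}=0$ with probability tending to one in each round, $L_1=2$ is admissible, and $\epsilon_u\to\frac12$. With the typical rank $r=0$, the right side of (5) would tend to zero.

**Starting point.** Let $K=N$, and restart each client from its own slice in every round, beginning at $w_0=-1$. Take $f_k(w)=\frac12w^2+\frac1{20}w_+^2$, $\eta=C=1$ and $\sigma=\sqrt K$. Then $\mu=1$, $L_2=\frac{11}{10}$ and $\gamma=\frac1{11}$, and $m\to\frac{19}{55}$ as $K\to\infty$.

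Without the proximal step, each slice follows $z\mapsto G-z_+/10$. This map is a contraction, so the proximal step changes the trajectories by only $O(\tau_0)$, uniformly in time. After one round $z_+\le G_+$. After two, $\mathbb Ez_+\ge0.9\,\mathbb EG_+$. From the third onward, $\mathbb Ez\le-0.09\,\mathbb EG_+<-0.035$.

For small $\tau_0$, Jensen's inequality shows that the averaged model has loss at least $\frac12(0.03)^2$, however large $K$ is. Yet $L_1=2$ is admissible, and the right side of (5) is $O(K^{-1/2})$.
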